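# Submodular Max-SAT with Matroid Constraint and Max-3SAT with Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Submodular Max-SAT, a monotone submodular function of the true literals of an assignment is to be maximized. We require that the variables set to one are independent in a matroid. For every $\epsilon>0$, we give a randomized polynomial time algorithm with expected approximation ratio $1-e^{-1}-\epsilon$, using only value and independence oracles. This ratio is optimal. Furthermore, assuming the Unique Games Conjecture, we prove that weighted Max-3SAT with a cardinality constraint is NP-hard to approximate within $\frac67$. Hence the ratio $\frac78$ of the unconstrained problem does not survive the constraint.

## 1 Introduction

Max-SAT-CC asks for an assignment with at most $K$ ones that satisfies clauses of maximum total weight. Its restriction to clauses of length at most $\ell$ is called Max-$\ell$SAT-CC. Without negative literals, Max-SAT-CC is the maximum coverage problem, for which no ratio above $1-e^{-1}$ is achievable unless $\mathsf P=\mathsf{NP}$ [10]. Sviridenko [29] attained this ratio in the presence of negative literals.

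Maximum coverage has a far-reaching generalization: Calinescu et al. [8] obtained the ratio $1-e^{-1}$ for every monotone submodular function and every matroid. We study the problem that contains both this setting and Sviridenko's. Let $L=\{x_1,\overline{x_1},\dots,x_n,\overline{x_n}\}$, and let $f:2^L\to\mathbb R_{\ge0}$ be monotone and submodular. For $S\subseteq\{1,\dots,n\}$, put
$$L(S)=\{x_i: i\in S\}\cup\{\overline{x_i}: i\notin S\},\qquad \operatorname{val}(S)=f(L(S)).$$
The problem *Sub-Max-SAT-M* is to maximize $\operatorname{val}(S)$ over the independent sets $S$ of a matroid.

Without the matroid, this is the Submodular Max-SAT problem of Azar et al. [3], which has a $\frac34$-approximation [7]. With the matroid, the best polynomial time guarantee that we know of is $\frac12-\epsilon$. It follows by viewing the constraint as an intersection of two matroids on $L$ [22]. For clauses, better ratios have been obtained in running time that is superpolynomial in the rank [16, 32].

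The obstacle was isolated by Bläser and Manthey [5]. Pipage rounding [1] works for clauses whose literals all have the same sign, but it fails for *mixed* clauses. Indeed, $\operatorname{val}$ is in general neither monotone nor submodular. For the clause $x_1\vee\overline{x_2}$ and the constraint $x_1+x_2\le1$, independent rounding of $(\frac12,\frac12)$ has value $\frac34$, while every feasible rounding with these marginals has value $\frac12$. Under a cardinality constraint, one can round almost independently and rely on concentration. A general matroid does not permit this.

Sviridenko also asked what can be achieved for Max-$\ell$SAT-CC when $\ell$ is small. For $\ell=2$, the ratio $0.6603$ of [5] was raised to $\frac34$ [15] and then to about $0.929$ [28]. Austrin and Stanković [2] proved a numerically matching bound under the Unique Games Conjecture (UGC) [19], and they raised the question of which problems become strictly harder under a cardinality constraint. For $\ell=3$, the ratio $\frac{19}{27}-\epsilon$ is achievable [4]. The hardness bound $\frac78$ is inherited from unconstrained Max-3SAT [14], where it is tight [18, 31].

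### 1.1 New Results

Our main result (Theorem 1) is a randomized $(1-e^{-1}-\epsilon)$-approximation algorithm for Sub-Max-SAT-M. Thus negative literals cost nothing, for any monotone submodular function and any matroid. The ratio is optimal already for positive literals and a cardinality constraint [10, 26].

The algorithm builds on the non-oblivious local search of Filmus and Ward [12]; see also [13]. The new difficulty is that one swap destroys two literals, and losing both can cost more than the two separate losses together. We compensate by discarding elements at random, an idea familiar from non-monotone maximization [11]. To do so without losing in the ratio, we let the potential and the discarding probabilities depend on a guess $y\in[0,1]^n$ for the optimum. We then bound the shortfall of a local optimum by a *linear* function of the error of the guess. Online gradient descent [30] makes this shortfall vanish on average.

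Second (Theorem 2), we show that, under the UGC, weighted Max-3SAT-CC is NP-hard to approximate within $\frac67\approx0.857$. This holds even if all literals are positive. A proof of the UGC has been announced [27]. We use the conjecture only as a hypothesis, and Theorem 1 does not depend on it.

## 2 A $(1-e^{-1}-\epsilon)$-Approximation Algorithm for Sub-Max-SAT-M

Let $O$ be an optimum solution and $\mathrm{Opt}=\operatorname{val}(O)$. If $\{i\}$ is dependent, we let $f$ ignore the literal $x_i$. This changes no feasible value. Afterwards $M=\max_{\lambda\in L}f(\{\lambda\})$ satisfies $M\le\mathrm{Opt}$. We may assume $M>0$.

Let $F:[0,1]^L\to\mathbb R$ be the multilinear extension of $f$. That is, $F(p)$ is the expected value of $f$ on a set containing each literal $\lambda$ independently with probability $p_\lambda$. We write $a_i$ for the coordinate of $x_i$ and $b_i$ for that of $\overline{x_i}$. All first partial derivatives of $F$ lie in $[0,M]$ and are nonincreasing in every coordinate. In particular, for $u\ge0$,
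$$F(p+u)-F(p)\ \text{ is nonincreasing in } p. \tag{1}$$

Figure 1 shows the algorithm. The potential $\Pi_y$ and the numbers $\kappa_i$ are defined in Section 2.1, and the numbers $\Delta_i$ in Section 2.2. An independent set is *$\delta$-locally optimal* if no feasible insertion, deletion, or swap of one element for another increases $\Pi_y$ by more than $\delta$.

```
Approx(f, matroid, ε)
Input:  Value oracle for f, independence oracle, 0 < ε < 1/4.
Output: An independent set.

1: δ := εM/n,  T := ⌈16n²/ε²⌉,  y := (0,…,0).
2: for k = 1,…,T do
3:    Find a δ-locally optimal set S for the potential Π_y.
4:    Form S_k by keeping each i ∈ S independently with probability κ_i.
5:    For each i, compute Δ'_i ∈ [−4M,4M] with |Δ'_i − Δ_i| ≤ δ.
6:    For each i, replace y_i by the point of [0,1] nearest to
      y_i − Δ'_i/(4M√T).
7: Return the set S_k of largest value.
```
**Fig. 1.** The algorithm for Sub-Max-SAT-M

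### 2.1 The Potential

Let $\gamma=\frac35$. With a number $y\in[0,1]$ we associate the parameters
$$c=\min\bigl\{1,\max\{0,\tfrac43(y-\tfrac15)\}\bigr\},\qquad \kappa=e^{-(1-y)c},\qquad \beta=\tfrac52(1-\kappa),$$
and the following functions of $t\in[0,1]$:
$$A(t)=t+\beta t(\gamma-t),\qquad B(t)=1-e^{-(1-y)\min\{t,c\}},\qquad D(t)=\begin{cases}0,&t<c,\\ \kappa t,&t\ge c.\end{cases}$$

**Lemma 1.** *We have $1-\kappa\le\frac15$ and $\beta\cdot(1+\frac y{10})\le y$.*

*Proof.* Let $v=(1-y)c$. If $v=0$, there is nothing to prove. Otherwise $y>\frac15$ and $v\le\frac43(1-y)(y-\frac15)$. Hence
$$v\le\tfrac{16}{75}\qquad\text{and}\qquad \tfrac vy\le\tfrac43\bigl(\tfrac65-\tfrac2{\sqrt5}\bigr)<\tfrac1{2.45}.$$
Now $1-\kappa=1-e^{-v}\le\frac{2v}{2+v}$ gives the first claim. It also gives
$$\tfrac1\beta\ge\tfrac25\bigl(\tfrac1v+\tfrac12\bigr)\ge\tfrac{0.98}y+0.2\ge\tfrac1y+0.1. \qquad\square$$

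Consequently $\beta\le\frac12$. The function $A$ is increasing and concave, with $A(t)\le1.3t$ and $A(1)=\kappa$. The functions $B$ and $D$ are nondecreasing, and $B(t)=1-\kappa$ for $t\ge c$.

Given $y\in[0,1]^n$, an index $i$ on any of these objects refers to $y_i$. With a set $S$ we associate the path $p^S:[0,1]\to[0,1]^L$ given by
$$(a_i(t),b_i(t))=\begin{cases}(A_i(t),\,B_i(t)),& i\in S,\\ (0,\,B_i(t)+D_i(t)),& i\notin S.\end{cases}$$
It starts at $0$, is right-continuous, and is nondecreasing in every coordinate. The potential is
$$\Pi_y(S)=\int_0^1\frac{e^t}{t}\bigl(F(p^S(t))-f(\emptyset)\bigr)\,dt.$$
Since $a_i(t)+b_i(t)\le2.3t$, we have $0\le\Pi_y(S)\le4nM$.

**Lemma 2.** *The set $S_k$ formed from $S$ in line 4 satisfies $\mathrm E[\operatorname{val}(S_k)]\ge F(p^S(1))$.*

*Proof.* At $t=1$, the pair $(a_i,b_i)$ equals $(\kappa_i,1-\kappa_i)$ for $i\in S$ and $(0,1)$ otherwise. For one $i\in S$ after another, replace the independent choices of $x_i$ and $\overline{x_i}$ by mutually exclusive choices with the same probabilities. Given the set $X$ of the other chosen literals, the expectation changes by
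$$\kappa_i(1-\kappa_i)\bigl(f(X+x_i)+f(X+\overline{x_i})-f(X)-f(X+x_i+\overline{x_i})\bigr)\ge0.$$
In the end, the random set is distributed as $L(S_k)$. □

### 2.2 Local Optima

Fix $y$ and an independent set $S$, and write $p=p^S$. Let $P_i(t)$ and $N_i(t)$ be the values of $\partial F/\partial a_i$ and $\partial F/\partial b_i$ at $p(t)$.

For $i\notin S$ and $s\in S$, let $G_{i,s}(t)$ be the value of $\partial F/\partial b_i$ at the point obtained from $p(t)$ by setting $a_s$ to zero. We also allow a dummy $s=\bot$, with $A_\bot=0$ and $G_{i,\bot}=N_i$. All of $P_i$, $N_i$, $G_{i,s}$ are nonnegative and nonincreasing in $t$. By multilinearity,
$$N_i\ge(1-A_s)\,G_{i,s}. \tag{2}$$

We attach three numbers $R_i$, $U_i^0$, $U_i^1$ to each variable. The first accounts for the growth of $F$ along the path. The other two apply if $i\notin O$ and if $i\in O$, respectively. All integrals are with respect to $t$. For $i\in S$, let
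$$\begin{aligned}
R_i&=\int_0^1e^t(A_i'P_i+B_i'N_i),\\
U_i^0&=-\int_0^1e^t\,\frac{A_i}t\,P_i-\int_0^{c_i}e^t(1-B_i)N_i,\\
U_i^1&=-\int_0^1e^t(1-A_i)P_i.
\end{aligned}$$
For $i\notin S$, let
$$\begin{aligned}
R_i&=\int_0^{c_i}e^tB_i'N_i+\kappa_ic_ie^{c_i}N_i(c_i)+\kappa_i\int_{c_i}^1e^tN_i,\\
U_i^0&=-\int_0^1e^t(1-b_i)N_i,\\
U_i^1&=\int_0^1e^t\Bigl(\frac{A_i}t-1\Bigr)P_i-\kappa_i\max_{s\in S\cup\{\bot\}}\int_{c_i}^1e^tG_{i,s}.
\end{aligned}$$
Finally, let $\Delta_i=U_i^1-U_i^0$. None of these numbers depends on $O$, and $|\Delta_i|\le2.3(e-1)M\le4M$. Let $z\in\{0,1\}^n$ be the characteristic vector of $O$.

**Lemma 3.** *If $S$ is $\delta$-locally optimal, then*
$$e\cdot F(p(1))\ge(e-1)\,\mathrm{Opt}+\sum_{i=1}^n\bigl(R_i+U_i^{z_i}\bigr)-n\delta.$$

*Proof.* Let $\varphi(t)=F(p(t))$. Where the path is smooth, $\varphi'=\sum_i(a_i'P_i+b_i'N_i)$. For $i\notin S$, the coordinate $b_i$ jumps by $\kappa_ic_i$ at time $c_i$. The partial derivatives are smallest at the end of a jump. So a jump of $\varphi$ is at least the sum of the terms $\kappa_ic_iN_i(c_i)$ over the coordinates that jump at that time. Integration by parts and $\varphi(0)\ge0$ yield
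$$e\,\varphi(1)-\int_0^1e^t\varphi\ \ge\ \sum_iR_i. \tag{3}$$

There is a matching between $O\setminus S$ and $S\setminus O$ such that $S-s+o$ is independent for every matched pair $(o,s)$, and $S+o$ is independent for every unmatched $o\in O\setminus S$. This is Brualdi's bijective exchange theorem [6], applied after padding $S$ and $O$ to bases with dummy elements.

Partition $\{1,\dots,n\}$ into *groups*, namely the matched pairs and singletons. For a group $g$, let $S_g$ agree with $O$ on $g$ and with $S$ elsewhere. Then $S_g$ is independent, and $\Pi_y(S_g)\le\Pi_y(S)+\delta$. Put
$$m_g(t)=F(p^{S_g}(t))-\varphi(t).$$
Let $r_g(t)$ be the increase of $F$ when, starting from $p(t)$, the coordinates of those literals of $L(O)$ that belong to $g$ are raised to one. By monotonicity and (1), $\mathrm{Opt}\le\varphi(t)+\sum_gr_g(t)$ for every $t$. Therefore
$$\int_0^1e^t\varphi\ \ge\ (e-1)\,\mathrm{Opt}+\sum_g\int_0^1e^t\Bigl(\frac{m_g}t-r_g\Bigr)-n\delta. \tag{4}$$
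By (3) and (4), it remains to show that the integral for $g$ is at least $\sum_{i\in g}U_i^{z_i}$.

If $g=\{i\}$ and $S$ agrees with $O$ on $i$, then $m_g=0$. Moreover, $r_g=(1-A_i)P_i$ if $i\in O$, and $r_g=(1-b_i)N_i$ otherwise. So equality holds.

Now let $g=\{o,s\}$ be a matched pair, and let $H=-\partial^2F/\partial a_o\partial b_s\ge0$, evaluated at $p(t)$. Then
$$r_g=P_o+(1-B_s)N_s-(1-B_s)H.$$
The swap raises $a_o$ by $A_o$ and $b_s$ by $D_s$. Applied at $p(t)$, this gains $A_oP_o+D_sN_s-A_oD_sH$. The swap also lowers $a_s$ to zero and $b_o$ by $D_o$. Applied at $p(t)$, this loses $A_sP_s+D_oG_{o,s}$. By (1), $m_g$ is at least this gain minus this loss.

Since $A_oD_s/t\le\kappa_s\le1-B_s$, the total coefficient of $H$ in the resulting bound on $m_g/t-r_g$ is nonnegative. Hence
$$\frac{m_g}t-r_g\ \ge\ \Bigl[\Bigl(\frac{A_o}t-1\Bigr)P_o-\frac{D_o}tG_{o,s}\Bigr]+\Bigl[-\frac{A_s}tP_s+\Bigl(\frac{D_s}t-(1-B_s)\Bigr)N_s\Bigr].$$
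Multiply by $e^t$ and integrate. The first bracket gives at least $U_o^1$. The second gives $U_s^0$, because $D_s/t=\kappa_s=1-B_s$ for $t\ge c_s$.

For an unmatched $o\in O\setminus S$, the same computation gives the first bracket alone, with $s=\bot$. For an unmatched $s\in S\setminus O$, it gives the second bracket alone. □

### 2.3 Averaging over the Guess

A single term $R_i+U_i^{z_i}$ can be negative. The next lemma is the core of the analysis. It shows that the term is nonnegative on average if $z_i$ is replaced by a random bit with mean $y_i$.

**Lemma 4.** *For all $y$, $S$, and $i$, we have $R_i+y_iU_i^1+(1-y_i)U_i^0\ge0$.*

We need an elementary observation.

**Lemma 5.** *Let $g\ge0$ be nonincreasing on $[c,1]$, and let $\alpha\ge0$. Suppose that, for some $t_0\in[c,1]$, we have $k\ge0$ on $[c,t_0)$ and $k\le0$ on $(t_0,1]$. If $\alpha+\int_c^1e^tk\ge0$, then $\alpha g(c)+\int_c^1e^tkg\ge0$.*

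*Proof.* The last expression is at least $g(t_0)\cdot\bigl(\alpha+\int_c^1e^tk\bigr)$. □

*Proof (of Lemma 4).* We omit the index $i$. We use that $B'=(1-y)(1-B)$ on $[0,c)$ and $B'=0$ on $(c,1]$. We also use that the integrals of $e^t$, $te^t$, $t^2e^t$ over $[0,1]$ are $e-1$, $1$, $e-2$.

*Case 1: $i\in S$.* The terms containing $N$ cancel. What remains is $\int_0^1e^tkP$ with
$$k=A'-(1-y)\frac At-y(1-A)=yt+\beta\bigl(y\gamma-(1+y)t+yt(\gamma-t)\bigr).$$
This function is concave and $k(0)\ge0$, so it has the sign pattern of Lemma 5. By Lemma 1,
$$\int_0^1e^tk=y-\beta\bigl(1+(\tfrac{2e}5-1)y\bigr)\ge y-\beta\bigl(1+\tfrac y{10}\bigr)\ge0.$$
Lemma 5 finishes this case.

*Case 2: $i\notin S$.* The term containing $P$ is $y\beta\int_0^1e^t(\gamma-t)P$. It is nonnegative by Lemma 5, since $\gamma(e-1)>1$.

Let $s$ attain the maximum in $U^1$. Write $G=G_{i,s}$ and $w(t)=y+(1-y)t$. The integrals of $N$ over $[0,c)$ cancel, and the remaining terms equal $\kappa$ times
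$$ce^cN(c)+\int_c^1e^t(wN-yG).$$
By (2), this is at least
$$ce^c\bigl(1-A_s(c)\bigr)G(c)+\int_c^1e^tkG,\qquad\text{where now } k=(1-A_s)\,w-y. \tag{5}$$

We have to show that (5) is nonnegative. This is clear if $s=\bot$, since then $k\ge0$. It is also clear if $c=1$. For $y\le\frac15$ we have $c=0$, and $k$ is pointwise nonincreasing in $y$. So it suffices to treat $s\in S$ and $\frac15\le y\le\frac{19}{20}$, where $c=\frac43(y-\frac15)$.

The function
$$\frac{k(t)}t=(1-y)\bigl(1-A_s(t)\bigr)-y\,\frac{A_s(t)}t$$
is convex, and its value at $t=1$ is $1-\kappa_s-y\le0$ by Lemma 1. Thus $k$ has the sign pattern of Lemma 5, and we may take $G=1$ in (5). Substituting the definition of $A_s$ turns (5) into $\Gamma-\beta_s\Theta$, where
$$\Gamma=ce^c(1-c)+\int_c^1e^t\bigl((1-t)w-y\bigr),\qquad \Theta=c^2e^c(\gamma-c)+\int_c^1e^t\,t(\gamma-t)\,w.$$

We first show $\Theta\le0$. This is obvious for $c\ge\gamma$. For $c<\gamma$, the first summand is at most $0.032\,e^{0.6}<0.06$. Since $w$ is nondecreasing, $(\gamma-t)w(t)\le(\gamma-t)w(\gamma)$ for all $t$. So the second summand is at most
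$$w(\gamma)\int_0^1e^t\,t(\gamma-t)=w(\gamma)\bigl(\gamma-(e-2)\bigr)<-0.07,$$
where we used $w(\gamma)\ge0.6$.

It remains to show $\Gamma\ge0$. We have $(1-t)w-y=(t-t^2)-y(2t-t^2)$. The functions $e^t(t-t^2)$ and $e^t(2t-t^2)$ have the antiderivatives $-e^t(t^2-3t+3)$ and $-e^t(2-t)^2$. With $u=1-c$, this gives
$$e^{-c}\,\Gamma=(1-y)\bigl((1+u)^2-e^u\bigr)-u^2.$$
Here $1-y=0.05+0.75u$. Furthermore, $e^u\le1+u+\frac12u^2+0.22u^3$ on $[0,1]$. Hence
$$\begin{aligned}
e^{-c}\,\Gamma&\ge u\,\bigl(0.05-0.225u+0.364u^2-0.165u^3\bigr)\\
&=u\,\Bigl(0.165(1-u)(u-\tfrac12)^2+\bigl(0.034u^2-0.01875u+0.00875\bigr)\Bigr).
\end{aligned}$$
The quadratic in the inner parentheses has negative discriminant. So $\Gamma\ge0$. □

### 2.4 Analysis of the Approximation Ratio

Assume for now that lines 3 and 5 always meet their specifications. We have
$$R_i+U_i^{z_i}=R_i+y_iU_i^1+(1-y_i)U_i^0-(y_i-z_i)\Delta_i.$$
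Thus Lemmas 2, 3, and 4 show that in every round,
$$e\cdot\mathrm E[\operatorname{val}(S_k)]\ \ge\ (e-1)\,\mathrm{Opt}-\sum_i(y_i-z_i)\Delta_i'-2n\delta. \tag{6}$$
The expectation is over line 4 only, which has no influence on later rounds.

Let $\eta=1/(4M\sqrt T)$, and let $y_i^+$ be the value of $y_i$ after line 6. Projection onto $[0,1]$ does not increase the distance to $z_i$. Hence
$$(y_i-z_i)\Delta_i'\le\frac{(y_i-z_i)^2-(y_i^+-z_i)^2}{2\eta}+8\eta M^2.$$
Summed over all rounds, the right-hand side telescopes and is at most $4M\sqrt T$. Averaged over the rounds, the sum in (6) is therefore at most $4nM/\sqrt T\le\epsilon M$. Since $n\delta=\epsilon M$ and $M\le\mathrm{Opt}$, the output has expected value at least
$$\Bigl(1-e^{-1}-\frac{3\epsilon}e\Bigr)\mathrm{Opt}. \tag{7}$$

### 2.5 Estimating the Running Time

Each $\Delta_i$ is formed from $O(n)$ integrals of expected marginal values, with integrands of size $O(M)$. We estimate each of them by sampling $t$ and a random set of literals.

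The integrand of $\Pi_y$ is $O(nM)$. So we may cut off the integral below some $t=\Omega(\epsilon/n^2)$ at a cost of at most $\delta/16$. The remaining part is the expectation of a random variable bounded by $M\cdot\mathrm{poly}(n/\epsilon)$. By Hoeffding's inequality, $\mathrm{poly}(n/\epsilon)$ samples estimate any of these quantities within $\delta/8$, with exponentially small failure probability. It suffices to compute the sampling probabilities to polynomially many bits.

The local search starts at $\emptyset$ and takes a step whenever the estimated gain exceeds $\delta/2$. Each step then gains more than $\delta/4$, and the final set is $\delta$-locally optimal. As $0\le\Pi_y\le4nM$, there are at most $16n^2/\epsilon$ steps, and we stop after that many in any case.

We choose the sample sizes such that all estimates are accurate with probability at least $1-\epsilon$. The output is always independent and has nonnegative value. By (7), its expected value is at least $(1-e^{-1}-2\epsilon)\,\mathrm{Opt}$. Rescaling $\epsilon$ proves the following theorem.

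**Theorem 1.** *Let $f:2^L\to\mathbb R_{\ge0}$ be monotone and submodular and given by a value oracle, and let a matroid on $\{1,\dots,n\}$ be given by an independence oracle. For every $\epsilon>0$, a randomized algorithm with running time polynomial in $n$ and $1/\epsilon$ returns an independent set $S$ with*
$$\mathrm E[\operatorname{val}(S)]\ge(1-e^{-1}-\epsilon)\cdot\max_{O\text{ independent}}\operatorname{val}(O).\qquad\square$$

## 3 A Hardness Result for Max-3SAT-CC

Let $\mu$ be the distribution on $\{0,1\}^3$ that gives probability $\frac5{16}$ to each of $100$, $010$, $001$ and probability $\frac1{16}$ to $111$. It always satisfies the clause $x_1\vee x_2\vee x_3$. Each bit has mean $\frac38$, and any two bits have correlation $\rho=-\frac13$.

Compared with the mean $\frac12$, which underlies the bound $\frac78$, the smaller budget hurts an algorithm, while the negative correlation helps it. We show that the first effect is the larger one.

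### 3.1 A Gaussian Inequality

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Let $Z_1,Z_2,Z_3$ be jointly Gaussian standard variables with pairwise correlation $\rho$. Put
$$\Psi(t_1,t_2,t_3)=\Pr(Z_j\le t_j\text{ for all } j),\qquad \hat J(q_1,q_2,q_3)=\Psi\bigl(\Phi^{-1}(q_1),\Phi^{-1}(q_2),\Phi^{-1}(q_3)\bigr),$$
and $J(q)=\hat J(q,q,q)$. The function $J$ is nondecreasing and 3-Lipschitz.

Let $X_1,X_2,X_3$ be random vectors in $\mathbb R^R$ whose $R$ coordinate triples are independent copies of $(Z_1,Z_2,Z_3)$. The proof of the next lemma adapts the argument of Mossel and Neeman [24, 25] to negative correlations, in a martingale form as in [9].

**Lemma 6.** *The function $J$ is convex, and every measurable $h:\mathbb R^R\to[0,1]$ satisfies*
$$\mathrm E[h(X_1)h(X_2)h(X_3)]\ge J(\mathrm E\,h(X_1)).$$

*Proof.* Subscripts of $\Psi$ and $\hat J$ denote partial derivatives, and $t_i=\Phi^{-1}(q_i)$. For $i\ne j$, we have $\Psi_{ij}\ge0$. Conditioning on $Z_1$ shows that $\Psi_1$ is $\phi(t_1)$ times a function of $(t_2-\rho t_1,\,t_3-\rho t_1)$. Differentiating this and using symmetry, we get $\Psi_{ii}+t_i\Psi_i=-\rho\sum_{j\ne i}\Psi_{ij}$. Therefore
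$$\hat J_{ij}=\frac{\Psi_{ij}}{\phi(t_i)\phi(t_j)}\quad(i\ne j),\qquad \hat J_{ii}=\frac{-\rho\sum_{j\ne i}\Psi_{ij}}{\phi(t_i)^2}. \tag{8}$$
All these numbers are nonnegative, so $J$ is convex.

By approximation in $L^1$, we may assume that $h$ is smooth, has bounded derivatives, and is bounded away from $0$ and $1$. Let $W^1,W^2,W^3$ be Brownian motions in $\mathbb R^R$ with pairwise correlation $\rho$ and $W^j_1=X_j$. The martingales $Q^j_s=\mathrm E[h(X_j)\mid W^j_s]$ satisfy $dQ^j=\sigma_j\cdot dW^j$ for bounded vectors $\sigma_j$. Put $v_j=\sigma_j/\phi(\Phi^{-1}(Q^j))$. By Itô's formula and (8), the drift of $\hat J(Q^1,Q^2,Q^3)$ is
$$-\frac\rho2\sum_{i<j}\Psi_{ij}\,\|v_i-v_j\|^2\ge0.$$
Thus $\mathrm E\,\hat J(h(X_1),h(X_2),h(X_3))\ge J(\mathrm E\,h(X_1))$. Finally, $\hat J(q_1,q_2,q_3)\le q_1q_2q_3$ by Slepian's inequality, since $\rho\le0$. □

**Lemma 7.** $J(\frac58)>0.1435$.

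*Proof.* Let $t=\Phi^{-1}(\frac58)\in[0.3186,0.3187]$. By Plackett's identity, the derivative of $\Psi$ with respect to the correlation of $Z_i$ and $Z_j$ is $\Psi_{ij}$. Moving all three correlations from $0$ to $-\frac13$ gives
$$J(\tfrac58)=(\tfrac58)^3-3\int_0^{1/3}d(s)\,\Phi\bigl(t\,g(s)\bigr)\,ds,$$
where
$$d(s)=\frac{e^{-t^2/(1-s)}}{2\pi\sqrt{1-s^2}},\qquad g(s)=\sqrt{\frac{1+s}{(1-s)(1-2s)}}.$$
The derivative of $d$ has the sign of $\frac{s(1-s)}{1+s}-t^2$, which is increasing on $[0,\frac13]$. So $d$ is largest at an endpoint, and $d<0.145$.

The power series of $\ln g$ has nonnegative coefficients, so $g$ is convex. By the trapezoidal rule, its mean over $[0,\frac13]$ is at most $\frac14(1+2\sqrt{2.1}+\sqrt6)<1.587$. Since $\Phi$ is concave on $[0,\infty)$, the mean of $\Phi(tg)$ is at most $\Phi(0.506)<0.6936$. Hence
$$J(\tfrac58)>0.24414-0.145\cdot0.6936>0.1435.\qquad\square$$

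### 3.2 The Reduction

The reduction follows the pattern of [2, 20]. We equip $\{0,1\}^R$ with the product measure in which each bit is one with probability $\frac38$. Let $T_\eta$ be the operator that resamples each bit independently with probability $\eta$. Let $\mathrm{Inf}_r(g)$ be the expected variance of $g$ in coordinate $r$. For $g$ with values in $[0,1]$, we have $\sum_r\mathrm{Inf}_r(T_\eta g)\le1/\eta$.

Let $\xi^1,\xi^2,\xi^3\in\{0,1\}^R$ have independent coordinate triples with distribution $\mu$. We use the following case of the multidimensional invariance principle.

**Lemma 8 (Mossel [23], Isaksson and Mossel [17]).** *For all $\eta,\epsilon>0$ there is a $\tau>0$ such that the following holds for all $R$. Let $g:\{0,1\}^R\to[0,1]$ satisfy $\mathrm{Inf}_r(T_\eta g)\le\tau$ for all $r$. Let $h$ be the Fourier polynomial of $T_\eta g$ in the normalized bits, regarded as a function on $\mathbb R^R$ and truncated to $[0,1]$. Then*
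$$|\mathrm E\,h(X_1)-\mathrm E\,g|\le\epsilon\qquad\text{and}\qquad\Bigl|\mathrm E\prod_{j=1}^3h(X_j)-\mathrm E\prod_{j=1}^3T_\eta g(\xi^j)\Bigr|\le\epsilon.$$

A unique game consists of a biregular bipartite graph with sides $U$ and $W$ and a permutation $\pi_{uw}$ of $\{1,\dots,R\}$ for each edge. A labeling $\lambda$ satisfies the edge if $\lambda(w)=\pi_{uw}(\lambda(u))$. The UGC, in a standard equivalent form [19, 21], states that for every $\zeta>0$ there is an $R$ for which it is NP-hard to distinguish games in which a fraction $1-\zeta$ of the edges can be satisfied from games in which at most a fraction $\zeta$ can be satisfied.

**Theorem 2.** *Assume the UGC. For every $\epsilon>0$, it is NP-hard to distinguish the following cases for a weighted* Max-3SAT-CC *instance with only positive literals, total weight one, and $K=\frac38n$:*

1. *Some assignment with $K$ ones has value at least $1-\epsilon$.*
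2. *Every assignment with at most $K$ ones has value at most $0.857$.*

*In particular, approximating* Max-3SAT-CC *within $\frac67$ is NP-hard under the UGC.*

*Proof.* We may assume that $\epsilon\le10^{-4}$ is rational. Put $\eta=\epsilon/6$, take $\tau$ from Lemma 8, and choose $\zeta<\min\{\epsilon/6,\ \epsilon\eta\tau^2/4\}$.

For $w\in W$ and $x\in\{0,1\}^R$, we create a block $(w,x)$ of $3^{|x|}5^{R-|x|}$ variables, where $|x|$ is the number of ones in $x$. Thus $n=8^R|W|$, and the block sizes are proportional to our product measure. Let $x^{uw}$ be the string with $x^{uw}_{\pi_{uw}(r)}=x_r$. The weight of a clause is its probability in the following experiment:

- Choose $u\in U$ and three independent neighbors $w_1,w_2,w_3$ of $u$ uniformly.
- Draw $\xi^1,\xi^2,\xi^3$, and resample each of their bits independently with probability $\eta$. Call the results $x_1,x_2,x_3$.
- For each $j$, choose a uniform variable from the block $(w_j,x_j^{uw_j})$, and output the disjunction of these variables.

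Suppose that $\lambda$ satisfies a fraction $1-\zeta$ of the edges. Set the block $(w,x)$ to one iff $x_{\lambda(w)}=1$. This uses exactly $K$ ones. The random clause is satisfied if its three edges are satisfied and coordinate $\lambda(u)$ is not resampled in any of the three strings. So the value is at least $1-3\zeta-3\eta\ge1-\epsilon$.

Now suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and consider an assignment with at most $K$ ones. Let $g_w(x)$ be the fraction of zeros in the block $(w,x)$. Let $g_u(x)=\mathrm E_w\,g_w(x^{uw})$, where $w$ is a random neighbor of $u$, and let $q_u=\mathrm E\,g_u$. By regularity, $\mathrm E_u\,q_u\ge\frac58$. The unsatisfied weight equals
$$\mathrm E_u\,\mathrm E\prod_{j=1}^3T_\eta g_u(\xi^j). \tag{9}$$

Call $u$ *influential* if $\mathrm{Inf}_r(T_\eta g_u)>\tau$ for some $r$, and label such a vertex $u$ with this $r$. By convexity of influences, a fraction at least $\tau/2$ of its neighbors $w$ satisfy $\mathrm{Inf}_{\pi_{uw}(r)}(T_\eta g_w)\ge\tau/2$. Each $w$ has at most $2/(\eta\tau)$ coordinates with influence at least $\tau/2$. Label $w$ with a random one of them, if there is any. If a fraction $\epsilon$ of $U$ were influential, this labeling would satisfy an expected fraction at least $\epsilon\eta\tau^2/4>\zeta$ of the edges. So the influential vertices form a fraction less than $\epsilon$.

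For every other $u$, Lemmas 6 and 8 bound the inner expectation in (9) from below by $J(q_u)-4\epsilon$. Since $J$ is convex and nondecreasing, (9) is at least
$$\mathrm E_u\,J(q_u)-5\epsilon\ \ge\ J(\tfrac58)-5\epsilon\ >\ 0.143$$
by Lemma 7. The last claim follows from $0.857/(1-10^{-4})<\frac67$. □

## 4 Conclusions

The optimal ratio $1-e^{-1}$ for monotone submodular maximization over the independent sets of a matroid remains achievable, up to $\epsilon$, when the objective also rewards the variables set to zero. Our algorithm discards elements, so it does not solve the variant in which the ones must form a base. We leave that variant open.

For Max-3SAT-CC, we have shown under the UGC that the approximation threshold lies strictly below that of Max-3SAT. We have not determined the threshold. However, $J(\frac58)$ is exactly the probability with which the rounding of Raghavendra and Tan [28] fails on a clause with local distribution $\mu$. This makes their rounding a natural candidate for an optimal algorithm.
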